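\documentclass[runningheads,a4paper,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\cc}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\AEXPPOLY}{\ensuremath{\mathbf{AEXP}(\mathrm{poly})}}
\newcommand{\DQBF}{\mathsf{DQBF}}
\newcommand{\HCSP}{\mathsf{HCSP}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\up}[1]{{\uparrow}#1}

\begin{document}

\title{An EXP/NEXP Dichotomy for Finite-Valued\\
Skolem Functions with Boolean Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An EXP/NEXP Dichotomy for Skolem Functions}
\institute{}
\maketitle

\begin{abstract}
Boolean formulas with quantified Skolem functions give complete problems for
the exponential hierarchy, beginning with Dependency QBF for \cc{NEXP}. This
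work classifies the fragments of Dependency QBF whose matrix is a conjunction
of constraints from a fixed finite set. The universal variables are Boolean
and may be replaced by the constants $0$ and $1$. The Skolem functions take
values in an arbitrary fixed finite set, and their dependency sets are
unrestricted. Every such fragment is shown to be in \cc{EXP} or
\cc{NEXP}-complete, according to a decidable algebraic criterion. In the second
case, adding universally quantified Boolean functions gives complete problems
on every level of the exponential hierarchy. As an application, the dichotomy
is also proved for Henkin quantifiers that range over the whole domain of a
structure with equality, constants and at most three elements.
\end{abstract}

\section{Introduction}

Once a complete problem for a complexity class is known, one would like to know
which of its fragments are complete as well. For \cc{NP} and fragments given by
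a finite set of constraint types, the answer is a dichotomy. Every such
\emph{constraint satisfaction problem} (CSP) is in \cc{P} or \cc{NP}-complete.
This is due to Schaefer for Boolean variables \cite{schaefer}, and to Bulatov
and Zhuk for all finite domains \cite{bulatov,zhuk}. For linearly ordered
quantifiers, Zhuk proved that every fragment is in $\Pi^{\mathrm P}_2$ or
\cc{PSPACE}-complete \cite{zhukgap}.

For \cc{NEXP} the corresponding problem is the \emph{Dependency QBF} problem
(DQBF) of Peterson, Reif and Azhar \cite{dqbf}. It asks for Skolem functions
each of which sees only a prescribed set of universal variables. L\"uck showed
that alternating quantification of such functions leads to complete problems
for all levels of the exponential hierarchy, and asked about the effect of
restricting the matrix, for instance to Horn or 2CNF form \cite{lueck}. Several
individual restrictions are understood. Horn DQBF is in \cc{P} \cite{bubeck}.
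Hannula, Kontinen, L\"uck and Virtema settled most Horn and Krom fragments of
second-order Boolean logic \cite{hornkrom}, and Fung and Tan treated a bounded
number of Skolem functions \cite{fungtan}.

A general classification does not follow from scaling up the CSP dichotomy.
Expanding the universal quantifiers gives a CSP of exponential size, but a very
special one, because a Skolem function always occurs with the same arguments.
Constraints with an \cc{NP}-complete CSP may therefore give a fragment that
stays in \cc{NP}. An algorithm for the easy cases must solve exponentially
large instances over such constraints in time polynomial in their size. It
cannot simply test values one by one, as testing a single value may already be
\cc{NEXP}-complete (Proposition~\ref{prop:entry}). Nor can the complexity be
read off from linear prefixes (Proposition~\ref{prop:linear}).

\subsubsection*{Contribution.}

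The fragments considered here have Boolean universal variables, the constants
$0$ and $1$, and Skolem functions with values in any fixed finite set. It is
shown that each of them is in \cc{EXP} or \cc{NEXP}-complete
(Theorem~\ref{thm:main}). There is no bound on the number of functions or on
the number of different dependency sets. Informally, a fragment is hard if some
\cc{NP}-hard part of its constraints can be tightened by setting a universal
variable to $0$, and also by setting one to $1$. These fragments give complete
problems on all higher levels of the exponential hierarchy too.
Section~\ref{sec:range} carries the dichotomy over to some larger ranges of the
universal variables, including all three-element structures with equality and
constants. Arbitrary ranges remain open.

The main part is the algorithm. It solves subcubes of the set of universal
assignments and turns their solutions into retractions of the entire expanded
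instance. Two nested runs of this procedure, in opposite directions of the
cube, leave instances to which the theorem of Bulatov and Zhuk applies.

Several ingredients come from earlier work. Separate roles for universal and
existential variables were studied by Chen \cite{chenrestricted}. Constraints
that are switched on by either value of a universal variable are the source of
hardness in \cite{zhukgap}. The encoding of truth values by tables of
polymorphisms is standard, see \cite{bbko}. Retracting a CSP with the help of a
solution of an auxiliary instance goes back to Mar\'oti \cite{maroti} and is
also used in \cite{bulatov}.

\section{Preliminaries}

Write $[k]$ for $\{1,\dots,k\}$. Completeness refers to polynomial time
many-one reductions. The classes $\Sigma^{\mathrm E}_k$ and
$\Pi^{\mathrm E}_k$ are defined by alternating machines with runtime
$2^{n^{O(1)}}$ and $k$ phases, the first being existential resp.\ universal.
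Thus $\Sigma^{\mathrm E}_1=\cc{NEXP}$. Polynomially many phases give
\AEXPPOLY.

\begin{theorem}[\cite{dqbf,adqbf}]\label{thm:adqbf}
Consider formulas $Q_1\bar y_1\dots Q_k\bar y_k\,\forall\bar x\,H$ with
alternating blocks of Boolean function symbols and $Q_k=\exists$, where every
symbol is applied to one fixed tuple of the propositions $\bar x$ and $H$ is in
3CNF. Their truth is complete for $\Sigma^{\mathrm E}_k$ if $k$ is odd, for
$\Pi^{\mathrm E}_k$ if $k$ is even, and for \AEXPPOLY{} if $k$ is unbounded.
\end{theorem}

The cited papers allow any propositional matrix. One obtains 3CNF by naming its
subformulas with innermost existential functions of all of $\bar x$.

\medskip

Operations on a finite set are applied to tuples componentwise. A relation $R$
is \emph{invariant} under $g$ if $g(R,\dots,R)\subseteq R$. A \emph{clone} is a
set of operations that contains the projections and is closed under
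composition. It is \emph{idempotent} if all its members satisfy
$g(x,\dots,x)=x$. For $k$-ary $g$ and $\pi\colon[k]\to[l]$, the operation
$g_\pi(x_1,\dots,x_l)=g(x_{\pi(1)},\dots,x_{\pi(k)})$ is a \emph{minor} of $g$.
Two idempotent operations $g,g'$ are both minors of their \emph{star product}
\[
(g*g')(x_{11},\dots,x_{kl})
=g\bigl(g'(x_{11},\dots,x_{1l}),\dots,g'(x_{k1},\dots,x_{kl})\bigr).
\]

\begin{definition}
A \emph{selector} of a clone assigns to each $k$-ary member $g$ a position
$\xi(g)\in[k]$ such that $\xi(g_\pi)=\pi(\xi(g))$ for all minors.
\end{definition}

Selectors are also known as minion homomorphisms to the clone of projections.
A subquotient with at least two elements on which all operations are
projections defines a selector. Hence the algorithmic half of the CSP dichotomy
can be stated as follows.

\begin{theorem}[{\cite[Thms.~2 and 4]{bulatov}, \cite{zhuk,zhukinf}}]
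\label{thm:bz}
Let $\calK$ be an idempotent clone on a finite set that has no selector. Then
CSP instances whose relations are invariant under $\calK$, have arbitrary
arities and are given as lists of tuples can be decided in polynomial time.
\end{theorem}

Singletons are invariant, so a solution can also be found, by fixing one
variable at a time. For binary operations put
$(g\triangleleft g')(x,y)=g(x,g'(x,y))$. The next lemma is an instance of
Taylor's star product argument \cite{taylor}.

\begin{lemma}\label{lem:star}
Let $\xi$ be a selector of an idempotent clone on a finite set, and let $g,g'$
be binary members.
\begin{enumerate}
\item[(a)] If $\xi(g)=1$ or $\xi(g')=1$, then $\xi(g\triangleleft g')=1$.
\item[(b)] If $y\mapsto g(\beta,y)$ is injective for every $\beta$, then
$\xi(g)=2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u=g*g'$. Its minors $u(x,x,y,y)$, $u(x,y,x,y)$ and $u(x,x,x,y)$ are $g$,
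$g'$ and $g\triangleleft g'$. Either assumption in (a) gives $\xi(u)\neq4$,
which proves (a). In (b), some power $g\triangleleft\dots\triangleleft g$ is
the second projection, on which $\xi$ has the value $2$. By (a) this excludes
$\xi(g)=1$.\qed
\end{proof}

\section{Templates for Skolem functions}

This section defines the fragments and states the classification.

\begin{definition}
A \emph{template} $\Gamma$ over a finite non-empty set $A$ is a finite set of
relations $R\subseteq\{0,1\}^{\ell}\times A^{\ell'}$, where $\ell\geq0$ and
$\ell'\geq1$ may depend on $R$. The first $\ell$ positions are the
\emph{controls}. For $\alpha\in\{0,1\}^\ell$, the relation
$R_\alpha=\{r\mid(\alpha,r)\in R\}$ is a \emph{slice}.
\end{definition}

\begin{definition}
A \emph{$\Gamma$-formula} has the form
$\exists f_1\dots\exists f_m\,\forall x_1\dots\forall x_n\,H$. Each $f_j$ has a
dependency set $D_j\subseteq[n]$ and ranges over the maps
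$\{0,1\}^{D_j}\to A$. The $x_i$ range over $\{0,1\}$. The matrix $H$ is a
conjunction of constraints $R(\bar s;\bar t)$ with $R\in\Gamma$, where each
control in $\bar s$ is $0$, $1$ or some $x_i$, and each entry of $\bar t$ is a
term $f_j((x_i)_{i\in D_j})$. Write $\DQBF(\Gamma)$ for the set of true
$\Gamma$-formulas.

The problem $\DQBF_k(\Gamma)$ allows $k$ alternating blocks of function
quantifiers, the last one existential. Universal function symbols are
Boolean-valued, also have fixed arguments among the $x_i$, and occur as
controls. For unbounded $k$ write $\DQBF_\omega(\Gamma)$.
\end{definition}

The arguments of a function symbol are omitted from now on. Boolean constraint
languages with constants are the special case where $A=\{0,1\}$ and the only
relation with a control is $x=y$. For $A=\{0,1\}^t$ one obtains fragments of
ordinary DQBF whose functions come in groups of $t$ with a common dependency
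set.

Call $\Gamma$ a \emph{core} if every map $A\to A$ that preserves all slices is
a permutation. If such a map $\eta$ is not a permutation, then applying it to
all values of the existential functions keeps every satisfied constraint
satisfied. Restricting $\Gamma$ to $\eta(A)$ therefore changes none of the
above problems. So it suffices to classify cores.

\begin{definition}
Let $\Pol(\Gamma)$ be the clone of idempotent operations that preserve all
slices. Order Boolean tuples componentwise. Let $\mathcal H_1$ be the set of
binary $h\in\Pol(\Gamma)$ with
\[
h(R_{\alpha'},R_\alpha)\subseteq R_\alpha
\qquad\text{for all $R\in\Gamma$ and $\alpha'\geq\alpha$.}
\]
Define $\mathcal H_0$ in the same way with $\alpha'\leq\alpha$. A selector
$\xi$ of $\Pol(\Gamma)$ is \emph{two-sided} if $\xi(h)=2$ for all
$h\in\mathcal H_0\cup\mathcal H_1$.
\end{definition}

Both sets $\mathcal H_c$ contain the second projection.

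\begin{theorem}[Dichotomy]\label{thm:main}
Let the template $\Gamma$ be a core. If $\Pol(\Gamma)$ has a two-sided
selector, then $\DQBF(\Gamma)$ is \cc{NEXP}-complete. Otherwise
$\DQBF(\Gamma)\in\cc{EXP}$.
\end{theorem}

The two halves are Theorems~\ref{thm:hard} and~\ref{thm:easy}.

\begin{remark}
The criterion is decidable, because every assignment $\xi$ that respects minors
among the operations of arity at most three extends to a selector. To see this,
fix a $k$-ary $g$. Call $S\subseteq[k]$ large if $\xi$ has the value $1$ on the
binary minor with $x$ on $S$ and $y$ elsewhere. Every partition of $[k]$ into
three possibly empty parts has exactly one large part. Splitting large sets
repeatedly gives a large singleton $\{i\}$, and the large sets are exactly
those that contain $i$. Put $\xi(g)=i$.
\end{remark}

\begin{example}
Let $\Gamma_1$ over $\{0,1\}$ consist of the eight ternary clauses, without
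controls, and the relation $x=1\to y=y'$ with control $x$. Then
$\Pol(\Gamma_1)$ contains only projections. The first binary projection lies in
$\mathcal H_1$, so the only selector is not two-sided. It becomes two-sided
when $x=0\to y=y'$ is added, although the slices remain the same.
\end{example}

The next two propositions are not used later. They show the two obstacles
mentioned in the introduction.

\begin{proposition}\label{prop:entry}
$\DQBF(\Gamma_1)\in\cc{NP}$, but it is \cc{NEXP}-complete to decide whether a
$\Gamma_1$-formula has satisfying Skolem functions with $f_1(\bar0)=1$.
\end{proposition}
\begin{proof}
Values that satisfy the matrix at $\bar x=\bar1$ satisfy it everywhere, which
gives the first claim. For the second, membership is clear. Take a DQBF with
matrix $H$ in 3CNF. Replace each $x_i$ by two universal variables $u_i,w_i$,
also in the dependency sets. Call an assignment proper if $w_i=1-u_i$ for all
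$i$. New symbols depend on all variables unless stated otherwise.

Add $w_i=1\to X_i=0$ and $u_i=1\to X'_i=0$. Let $H'$ be $H$ with $X_i,X'_i$ in
place of the literals $x_i,\neg x_i$, and express $G_0\to H'$ by clauses. For
$i\in[n]$ let $U_i$ omit the argument $u_i$, let $W_i$ omit $w_i$, and add
\[
u_i=1\to U_i=G_{i-1},\qquad w_i=1\to W_i=G_{i-1},\qquad G_i\to U_i\land W_i.
\]
Then $G_n(\bar0)=1$ forces $G_0=1$ at all proper assignments, so the DQBF is
true. Conversely, evaluate its Skolem functions on the $u_i$ and let $G_0$
indicate the proper assignments. Put $X_i=1-w_i$, $X'_i=1-u_i$ and
$G_i=U_i\land W_i$, with $U_i,W_i$ as forced. Then $G_n(\bar0)=1$.\qed
\end{proof}

\begin{proposition}\label{prop:linear}
There is a template $\Gamma_2$ such that $\DQBF(\Gamma_2)$ is
\cc{PSPACE}-hard, while its restriction to dependency sets that form a chain is
in \cc{coNP}.
\end{proposition}
\begin{proof}
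Let $A$ be the power set of $\{M,Z\}$. The relations are
\begin{align*}
x=1&\to M\in y, & M\in y\cap y'&\to M\in y'',\\
x=0&\to Z\in y, & Z\in y\cap y'&\to Z\in y'',
\end{align*}
and $\neg(M\in y\land Z\in y')$. A formula is false iff the facts derivable
with the four Horn rules violate a constraint of the last kind at some
assignment $a$.

Let $a^D$ agree with $a$ on $D$ and be $1$ elsewhere. A derivation of an
$M$-fact stays valid if all its assignments are joined with a fixed one. So the
last step in deriving an $M$-fact about $f_j$ at $a^D$ can be taken at
$a^{D\cap D_j}$, without increasing the height. If the $D_j$ form a chain, the
$M$-facts at $a$ thus need only $m+1$ assignments. The same holds dually for
$Z$. This gives membership in \cc{coNP}.

For hardness take a QBF in CNF, with variables numbered from the inside out.
Replace the literals $x_i,\neg x_i$ by universal variables $u_i,w_i$. The
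$M$-rules compute the resulting monotone function $G_0$; disjunctions are rules
with a common head. Copying $G_{i-1}$ into a symbol that omits $u_i$ computes
$G_{i-1}[u_i:=1]$. Let $G_i$ be the conjunction or disjunction of
$G_{i-1}[u_i:=1]$ and $G_{i-1}[w_i:=1]$, according to the quantifier of $x_i$.
Then $G_n(\bar0)$ is the truth value of the QBF. The $Z$-rules compute the
indicator of $\bar0$. One constraint of the last kind now makes the formula
false iff the QBF is true.\qed
\end{proof}

\section{Fragments with a two-sided selector}

In this section a truth value is represented by the table of a binary
operation, and it is read by the selector.

\begin{theorem}\label{thm:hard}
Let $\Gamma$ be a core with a two-sided selector. Then $\DQBF_k(\Gamma)$ is
complete for $\Sigma^{\mathrm E}_k$ if $k$ is odd, for $\Pi^{\mathrm E}_k$ if
$k$ is even, and for \AEXPPOLY{} if $k=\omega$.
\end{theorem}
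\begin{proof}
For the upper bounds, an alternating machine guesses the function tables and
checks all assignments.

Let $\xi$ be two-sided. If $g$ preserves all slices, then
$\sigma(x)=g(x,\dots,x)$ is a permutation. Its inverse is a power of $\sigma$
and so preserves the slices too. Extend $\xi$ by
$\xi(g)=\xi(\sigma^{-1}\circ g)$. This extension respects minors. It has the
value $2$ on every binary operation, idempotent or not, that satisfies the
inclusions defining $\mathcal H_0$ or those defining $\mathcal H_1$.

We reduce from the formulas of Theorem~\ref{thm:adqbf}. An $l$-ary \emph{table}
$T$ is a family of existential symbols $T[\bar\beta]$ for $\bar\beta\in A^l$.
The entry $T[\beta,\dots,\beta]$ is a nullary symbol that is common to all
tables and belongs to the first existential block. Each table comes with the
constraints $R(\alpha;T[r^1,\dots,r^l])$ for all slices $R_\alpha$ and all
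$r^1,\dots,r^l\in R_\alpha$, where $T$ is applied componentwise. They say that,
at every assignment to $\bar x$, the table is an operation that preserves all
slices. We introduce the following tables.

\emph{Existential literals.} An existential Boolean symbol $y$ is replaced by a
binary table $T_y$. Its off-diagonal entries have the arguments and the block
of $y$. Put $T_{\neg y}[\beta,\gamma]=T_y[\gamma,\beta]$.

\emph{Universal literals.} Let $z$ be a variable $x_i$ or a universal function
symbol. Introduce binary tables $T_z$ and $T_{\neg z}$ whose off-diagonal
entries are innermost and depend on all of $\bar x$. For all $R\in\Gamma$,
$\alpha\leq\alpha'$, $r\in R_\alpha$ and $r'\in R_{\alpha'}$ add
\[
R(\bar s;T_z[r',r])\quad\text{and}\quad R(\bar s;T_{\neg z}[r,r']),
\]
where $s_i=\alpha_i$ if $\alpha_i=\alpha'_i$, and $s_i=z$ otherwise. For $z=0$
the constraints on $T_z$ are the inclusions defining $\mathcal H_1$, and those
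on $T_{\neg z}$ hold for the first projection. For $z=1$ the constraints on
$T_{\neg z}$ are the inclusions defining $\mathcal H_0$, and those on $T_z$
hold for the first projection.

\emph{Clauses.} For a clause $L_1\lor L_2\lor L_3$ introduce a $7$-ary table
$G$ whose positions are the non-zero vectors $\tau\in\{0,1\}^3$. For $i\in[3]$,
its entry at the tuple with $\beta$ where $\tau_i=1$ and $\gamma$ where
$\tau_i=0$ is the symbol $T_{L_i}[\beta,\gamma]$. This is consistent, since for
$\beta\neq\gamma$ the tuple determines $i$, $\beta$ and $\gamma$. All other
entries are new innermost symbols that depend on all of $\bar x$. Thus each
$T_{L_i}$ is a minor of $G$.

\smallskip

Suppose the Boolean formula is true. The existential player follows her
strategy and lets $T_L$ be the first projection where $L$ is true, and the
second projection where $L$ is false. For a clause she lets $G$ be the
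projection to the vector of truth values of its literals. This satisfies all
constraints.

Conversely, suppose the new formula is true. The existential player follows her
strategy for it and makes $y$ true exactly where $\xi(T_y)=1$. This respects
the arguments and the block of $y$. If $\xi(T_L)=1$ at some assignment, then
$L$ is true there. For existential literals this holds by definition, and for
universal ones because $\xi$ is two-sided. For a clause, $\tau=\xi(G)$ has a
coordinate $\tau_i=1$, and then $\xi(T_{L_i})=1$. So every clause is
satisfied.\qed
\end{proof}

\section{Fragments without two-sided selectors}

Throughout this section, $\Pol(\Gamma)$ has no two-sided selector. Each
$\mathcal H_c$ is closed under $\triangleleft$. Let $h_c\in\mathcal H_c$ be the
$\triangleleft$-product of all its members. By Lemma~\ref{lem:star}(a),
\begin{equation}\label{eq:cover}
\xi(h_0)=1\quad\text{or}\quad\xi(h_1)=1
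\qquad\text{for every selector $\xi$ of $\Pol(\Gamma)$.}
\end{equation}
The plan is to shrink the sets of values until $h_0$ and $h_1$ are injective in
their second argument. By Lemma~\ref{lem:star}(b) no selector survives this.
The algorithm works with the following abstraction of expanded formulas.

\begin{definition}
A \emph{system} $\calS$ consists of a finite set $N$, subsets
$D_1,\dots,D_m\subseteq N$, and for each \emph{point} $a\in\{0,1\}^N$ a
relation $C_a\subseteq A^m$ that is invariant under $\Pol(\Gamma)$. The
\emph{cells} at $a$ are the pairs $v_j(a)=(j,a|_{D_j})$. Such a cell is
\emph{shared} if $D_j\neq N$; otherwise it occurs at one point only.

A \emph{solution on} a set $Q$ of points assigns a value $s(v)\in A$ to each
cell at these points such that $(s(v_j(a)))_{j\in[m]}\in C_a$ for all $a\in Q$.
To \emph{solve} $\calS$ means to find a solution on all points or to report
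that there is none.

The system is \emph{$1$-dominated} if $h_1(C_{a'},C_a)\subseteq C_a$ for all
$a'\geq a$. It is \emph{$0$-dominated} if $h_0(C_{a'},C_a)\subseteq C_a$ for
all $a'\leq a$.
\end{definition}

A family $\eta$ of maps $\eta_v\colon A\to A$, one for each cell, acts on $C_a$
by applying $\eta_{v_j(a)}$ in position $j$. It is an \emph{endomorphism} if
$\eta(C_a)\subseteq C_a$ for all $a$, and a \emph{retraction} if moreover
$\eta\eta=\eta$. Endomorphisms map solutions on $Q$ to solutions on $Q$.

The input of our procedures is a pair $(\calS,e)$ of a system and a retraction.
It is given by $N$, the $D_j$, the family $e$, and lists of the relations
$e(C_a)$. \emph{The relations $C_a$ themselves need not be known.} Since
$e(C_a)\subseteq C_a$, these lists determine whether $\calS$ has a solution.

\begin{definition}
Let $c\in\{0,1\}$. A set $P\subseteq A$ is \emph{$c$-free for} a map
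$\varepsilon\colon A\to A$ if $y\mapsto\varepsilon(h_c(\beta,y))$ is injective
on $P$ for each $\beta\in P$. A pair $(\calS,e)$ is \emph{$c$-free} if, for
every point $a$ and every shared cell $v=v_j(a)$, the set $e_v(\pr_jC_a)$ is
$c$-free for $e_v$.

A pair $(\calS',e')$ \emph{refines} $(\calS,e)$ if the following hold:
\begin{itemize}
\item The points of $\calS'$ form a subcube of $\{0,1\}^N$ with free
coordinates $N'$, and its dependency sets are the $D_j\cap N'$. Its cells are
identified with the cells of $\calS$ at these points.
\item $C'_a\subseteq C_a$ for all points $a$ of $\calS'$.
\item $e$ is also a retraction of $\calS'$, and $ee'=e'e=e'$.
\end{itemize}
\end{definition}

Subsets of $c$-free sets are $c$-free. A cell that is shared in a refinement is
also shared in the original system. In the next two lemmas, \emph{exponential
time} means $2^{O(|N|+m)}$.

\begin{lemma}[Elimination]\label{lem:elim}
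Let $c\in\{0,1\}$. Given $(\calS,e)$ with $\calS$ $c$-dominated, one can solve
$\calS$ in exponential time with an oracle that solves $c$-free refinements of
$(\calS,e)$. If $\calS$ is also $(1-c)$-dominated, then so is every system
passed to the oracle.
\end{lemma}
\begin{proof}
By symmetry let $c=1$. For a point $p$ write $\up p=\{a\mid a\geq p\}$. This is
a subcube with free coordinates $N_p=\{i\mid p_i=0\}$. The \emph{home} of a
cell $v=v_j(a)$ is the point $q$ that agrees with $a$ on $D_j$ and is $1$
elsewhere. Define
\[
T_v=\{s(v)\mid s\text{ is a solution of $\calS$ on }\up q\}.
\]
This set is invariant under $\Pol(\Gamma)$, and under $\eta_v$ for every
endomorphism $\eta$.

The algorithm maintains a retraction $d$ with $ed=de=d$, initially $d=e$. It
never computes $T_v$, but only $d_v(T_v)=T_v\cap d_v(A)$.

\medskip
\emph{Step 1: The systems $\calS^p$.} Let $\calS^p$ be the system on $\up p$
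with the relations
\[
C^p_a=\{r\in C_a\mid r_j\in T_{v_j(a)}\text{ for all $j$ with }
N_p\not\subseteq D_j\}.
\]
The cells restricted here are exactly the shared cells of $\calS^p$. The home
of such a cell lies strictly above $p$, as it has a $1$ in a coordinate from
$N_p\setminus D_j$. Every solution of $\calS$ on $\up p$ therefore meets the
restrictions. So these are exactly the solutions of $\calS^p$. The relations
$C^p_a$ are invariant under $\Pol(\Gamma)$, $e$ and $d$, hence $(\calS^p,d)$
refines $(\calS,e)$. Moreover
\[
d(C^p_a)=\{r\in d(C_a)\mid r_j\in d_{v_j(a)}(T_{v_j(a)})
\text{ for all $j$ with }N_p\not\subseteq D_j\},
\]
and $d(C_a)=d(e(C_a))$. Suppose that, for all cells $w$ with home strictly
above $p$, the set $d_w(T_w)$ is known and is $1$-free for $d_w$. Then the pair
$(\calS^p,d)$ can be written down, and it is $1$-free.

\medskip
\emph{Step 2: Computing $d_v(T_v)$.} The points $p$ are processed in order of
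decreasing number of ones. Let $v=v_j(p)$ have home $p$, and let
$\beta\in d_v(A)$. Obtain $\calS^{p,v,\beta}$ from $\calS^p$ by adding the
condition $r_j=\beta$ to the relation $C^p_p$ at the bottom point. As $\beta$
is fixed by $\Pol(\Gamma)$, $e_v$ and $d_v$, the pair
$(\calS^{p,v,\beta},d)$ is again a $1$-free refinement. It has a solution iff
$\beta\in T_v$. The oracle thus yields $d_v(T_v)$, and for each $\beta$ in this
set a solution $s$ on $\up p$ with $s(v)=\beta$. If $d_v(T_v)$ is $1$-free for
$d_v$, we go on to the next cell. Otherwise we perform Step~3.

\medskip
\emph{Step 3: Shrinking $d$.} Choose $\beta\in d_v(T_v)$ such that
$y\mapsto d_v(h_1(\beta,y))$ is not injective on $d_v(T_v)$. Let $s$ be the
corresponding solution on $\up p$. For \emph{all} cells of $\calS$ define
\[
\eta_{v_l(a)}(y)=h_1\bigl(s(v_l(a\lor p)),\,y\bigr).
\]
This is well defined because $(a\lor p)|_{D_l}$ depends only on $a|_{D_l}$. At
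a point $a$, the first arguments form a tuple of $C_{a\lor p}$. So $\eta$ is an
endomorphism by $1$-domination.

Replace $d$ by $(d\eta d)^{|A|!}$. The $|A|!$-th power of any map $A\to A$
equals its own square. Hence this is a retraction, and it again satisfies
$ed=de=d$. No image $d_w(A)$ grows, and $d_v(A)$ becomes strictly smaller. Now
restart Step~2 from the top point.

There are at most $|A|\,m\,2^{|N|}$ restarts. When a pass of Step~2 is
completed, one last query $(\calS^{\bar0},d)$ solves $\calS$. The total time is
exponential.

\medskip
\emph{Step 4: The queries inherit $0$-domination.} Assume that $\calS$ is
$0$-dominated. We claim that
\begin{equation}\label{eq:T}
h_0\bigl(T_{v_j(a')},T_{v_j(a)}\bigr)\subseteq T_{v_j(a)}
\qquad\text{for }a'\leq a.
\end{equation}
The homes $q',q$ of the two cells satisfy $q'\leq q$. Let $s'$ and $s$ be
solutions on $\up q'$ and $\up q$. Let $\lambda\colon\up q\to\up q'$ set to $0$
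the coordinates in which $q$ and $q'$ differ. It acts on each coordinate
separately, with $\lambda(b)\leq b$ and $\lambda(q)=q'$. Hence
\[
v_l(b)\mapsto h_0\bigl(s'(v_l(\lambda(b))),\,s(v_l(b))\bigr)
\]
is well defined and is a solution on $\up q$. Its value at $v_j(a)=v_j(q)$
proves~\eqref{eq:T}. It follows that $\calS^p$ is $0$-dominated.

In $\calS^{p,v,\beta}$ only the relation at $p$ is smaller, so only the
inclusions with $a=p$ have to be checked again. But $p$ is the least point of
the subcube, which forces $a'=p$. The inclusion then holds because
$h_0(\beta,\beta)=\beta$.\qed
\end{proof}

The last paragraph is the reason why the lemma can be applied twice. A value is
only ever tested at the corner where the test is compatible with the opposite
domination. It remains to solve the systems produced by two applications.

\begin{lemma}\label{lem:taylor}
Let $(\calS,e)$ be $1$-free, and let $(\calS',e')$ be a $0$-free refinement of
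it. Given $e$ and $(\calS',e')$, one can solve $\calS'$ in exponential time.
\end{lemma}
\begin{proof}
We first construct a clone that depends only on $\Gamma$. Call
$(T,\varepsilon,\varepsilon')$ \emph{admissible} if
\begin{itemize}
\item $\varepsilon,\varepsilon'\colon A\to A$ satisfy
$\varepsilon\varepsilon=\varepsilon$ and
$\varepsilon'\varepsilon'=\varepsilon\varepsilon'=\varepsilon'\varepsilon
=\varepsilon'$,
\item $T\subseteq A$ is non-empty and invariant under $\Pol(\Gamma)$,
$\varepsilon$ and $\varepsilon'$,
\item $\varepsilon(T)$ is $1$-free for $\varepsilon$, and $\varepsilon'(T)$ is
$0$-free for $\varepsilon'$.
\end{itemize}
Let $B$ be the product of the sets $T$ over all admissible triples. The
operations of $\Pol(\Gamma)$ and the two unary maps act on $B$ componentwise.
We denote the latter again by $\varepsilon$ and $\varepsilon'$. Put
$B_1=\varepsilon(B)$ and $B_0=\varepsilon'(B)\subseteq B_1$.

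Let $\calK$ consist of the restrictions of $\varepsilon'\circ t$ to $B_0$,
where $t$ is any composition of members of $\Pol(\Gamma)$, $\varepsilon$ and
$\varepsilon'$. Since both unary maps fix $B_0$ pointwise, $\calK$ is an
idempotent clone on $B_0$.

We show that $\calK$ has no selector. Suppose $\zeta$ is one. Then
$\xi(g)=\zeta(\varepsilon'\circ g|_{B_0})$ is a selector of $\Pol(\Gamma)$. The
operation $\varepsilon'\circ h_0$ on $B_0$ is injective in its second argument,
so $\xi(h_0)=2$ by Lemma~\ref{lem:star}(b). Next consider the idempotent clone
on $B_1$ generated by $\varepsilon\circ h_1$. For every member $u$, the
restriction $\varepsilon'\circ u|_{B_0}$ is in $\calK$. So
$u\mapsto\zeta(\varepsilon'\circ u|_{B_0})$ is a selector of this clone. The
generator is injective in its second argument, so this selector maps it to $2$.
As $\varepsilon'\varepsilon=\varepsilon'$, this means $\xi(h_1)=2$,
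contradicting~\eqref{eq:cover}.

\smallskip

Now we solve $\calS'$. If some $e'(C'_a)$ is empty, there is no solution.
Otherwise, for each shared cell $v$ of $\calS'$ choose a point $a$ with
$v=v_j(a)$, and compute $P_v=\pr_j\,e'(C'_a)$. The triple
$(\pr_jC'_a,e_v,e'_v)$ is admissible by the assumptions. Hence we can look up
\emph{some} admissible triple $(T,e_v,e'_v)$ with $e'_v(T)=P_v$. The projection
$\pi_v$ to this factor maps $B_0$ onto $P_v$.

Form a CSP instance over $B_0$ with a variable $y_v$ for each shared cell. For
each point $a$ it has one constraint, which says that the values $\pi_v(y_v)$
of the shared cells at $a$ extend to a tuple of $e'(C'_a)$. These constraints
are invariant under $\calK$. Indeed, evaluate $\varepsilon'\circ t$ at every
cell $v$, shared or not, with $e_v,e'_v$ in place of
$\varepsilon,\varepsilon'$. This preserves $e'(C'_a)$, and it commutes with the
maps $\pi_v$.

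A solution of the CSP extends to a solution of $\calS'$, because the remaining
cells occur at one point each. Conversely, if $s$ solves $\calS'$, then $e'(s)$
has its values at shared cells in the sets $P_v$, and any preimages under the
$\pi_v$ solve the CSP. There are at most $2^{|N|}$ constraints with at most
$|B_0|^m$ tuples each. Theorem~\ref{thm:bz} finishes the proof.\qed
\end{proof}

\begin{theorem}\label{thm:easy}
If $\Pol(\Gamma)$ has no two-sided selector, then a $\Gamma$-formula $\varphi$
with $n$ universal variables and $m$ function symbols can be decided in time
$2^{O(n+m)}\cdot|\varphi|^{O(1)}$. If it is true, Skolem functions are found in
the same time.
\end{theorem}
\begin{proof}
Let $N=[n]$, and let $C_a$ be the set of values of $(f_1,\dots,f_m)$ that
satisfy the matrix for $\bar x=a$. The solutions of this system $\calS$ are
exactly the satisfying Skolem functions. The controls of every constraint
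depend monotonically on $a$. Since $h_c\in\mathcal H_c$, the system is both
$0$-dominated and $1$-dominated.

Apply Lemma~\ref{lem:elim} with $c=1$ to $(\calS,\mathrm{id})$. Each query is
$1$-free and $0$-dominated. Answer it by Lemma~\ref{lem:elim} with $c=0$. The
queries of this inner run are $0$-free refinements of a $1$-free pair, and they
are answered by Lemma~\ref{lem:taylor}. Each of the three levels contributes a
factor $2^{O(n+m)}$.\qed
\end{proof}

\section{Fragments with larger universal ranges}\label{sec:range}

In quantified constraint satisfaction it is customary to let all variables
range over the same domain. Let $\mathfrak A$ be a structure with a finite
domain $A$ and finitely many relations. Assume that it has \emph{equality and
constants}, that is, equality and all singletons are among its relations. Write
$\HCSP(\mathfrak A)$ for the truth problem of conjunctions of atoms over
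$\mathfrak A$ under a Henkin prefix. Here the universal variables range over
$A$ and may occur in any position, and each existential variable has an
arbitrary dependency set. The \emph{polymorphisms} of $\mathfrak A$ are the
operations that preserve its relations. They are idempotent.

\begin{theorem}\label{thm:range}
Let $\mathfrak A$ have equality and constants.
\begin{enumerate}
\item[(a)] If two elements generate $A$ under the polymorphisms, then
$\HCSP(\mathfrak A)$ is in \cc{EXP} or \cc{NEXP}-complete.
\item[(b)] If all two-element subsets of $A$ are invariant under the
polymorphisms, then $\HCSP(\mathfrak A)$ is in \cc{NP} or \cc{NEXP}-complete.
\end{enumerate}
\end{theorem}

Part (a) rests on Theorem~\ref{thm:main}. Part (b) adapts two known tools,
Chen's collapsibility \cite{chencollapse} and the projectivity of
\cite{zhukpowers}. For linear prefixes compare \cite{monsters}.

\begin{proof}
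Membership in \cc{NEXP} is clear. Assume $|A|\geq2$.

(a) Call the generators $0$ and $1$. Every element of $A$ is the value of a
binary polymorphism at $(0,1)$. For the star product $g$ of these operations
there are maps $\rho_1,\dots,\rho_k\colon A\to\{0,1\}$ with
$g(\rho_1(\beta),\dots,\rho_k(\beta))=\beta$ for all $\beta$. If Skolem
functions $f_j$ work on all Boolean assignments, then the functions
\[
a\mapsto g\bigl(f_j(\rho_1(a)),\dots,f_j(\rho_k(a))\bigr)
\]
work on all assignments. So the universal variables may be restricted to
$\{0,1\}$. The problem is then equivalent to $\DQBF(\Gamma)$, where $\Gamma$
consists of the relations of $\mathfrak A$ and the relation $x=y$ with control
$x$. Apply Theorem~\ref{thm:main} to a core of $\Gamma$.

(b) For a polymorphism $g$ and $X\subseteq A$ let
$g^i(X)=g(A,\dots,X,\dots,A)$, with $X$ in position $i$. Then
$X\subseteq g^i(X)$ and $(g*g')^{(i,j)}(X)=g^i((g')^j(X))$.

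\emph{Case 1: there are $c\in A$ and a $k$-ary $g$ with $g^i(\{c\})=A$ for all
$i$.} For a set $I$ of universal variables let $\varphi_I$ be the input formula
with all other universal variables set to $c$. Suppose that
$x_1,\dots,x_k\in I$ are distinct and each $\varphi_{I\setminus\{x_l\}}$ is
true. For every $x\in I$ choose maps $\rho_{x,l}\colon A\to A$ with
$g(\rho_{x,1}(\beta),\dots,\rho_{x,k}(\beta))=\beta$, such that $\rho_{x_l,l}$
is constantly $c$. Combining the $k$ families of Skolem functions as in (a)
shows that $\varphi_I$ is true. By induction it suffices to check the
$\varphi_I$ with $|I|<k$. These expand to polynomially many CSP instances of
polynomial size, so the problem is in \cc{NP}.

\emph{Case 2: there are no such $c$ and $g$.} Call $X$ \emph{projective} if
every polymorphism $g$ has a position $i$ with $g^i(X)\subseteq X$. We show
that each $c\in A$ lies in a projective set different from $A$.

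Let $\mathcal X$ be the family of all $X$ such that every $g$ has a position
with $g^i(\{c\})\subseteq X$. For each set outside $\mathcal X$ choose an
operation that witnesses this, and let $u$ be their star product. For every
chosen $g$, each set $u^j(\{c\})$ contains some $g^i(\{c\})$. So all
$u^j(\{c\})$ belong to $\mathcal X$. One of them differs from $A$, hence
$\mathcal X$ has a minimal member $X\neq A$, and $c\in X$. For any $g$, the
operation $g*u$ gives $i,j$ with $g^i(u^j(\{c\}))\subseteq X$. Minimality
forces $u^j(\{c\})=X$. Thus $X$ is projective.

Take a cover $X_1,\dots,X_t$ of $A$ by proper projective subsets, none of which
can be omitted. Suppose that $g$ has different positions $i$ and $j$ for two
members $X$ and $X'$ of the cover. Put some $\beta\in X\setminus X'$ in
position $i$ and some $\beta'\in X'\setminus X$ everywhere else. The value of
$g$ lies in $\{\beta,\beta'\}\cap X\cap X'=\emptyset$, which is absurd. So each
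$g$ has one position that serves both $Y=X_1$ and $Y'=X_2\cup\dots\cup X_t$.

Choose $\beta\in Y\setminus Y'$ and $\beta'\in Y'\setminus Y$. On
$\{\beta,\beta'\}$, each $g$ is the projection to that position. Hence all
relations on $\{\beta,\beta'\}$ are invariant, and so is
$S=(Y\times\{\beta\})\cup(Y'\times\{\beta'\})$. Invariant relations are
definable by existentially quantified conjunctions of atoms \cite{geiger}.

Given a DQBF in 3CNF, read $\beta,\beta'$ as the truth values. Replace each
universal $x_i$ by a universal $z_i$ over $A$ in the prefix. In the matrix
replace it by an existential $y_i$ that depends only on $z_i$, and add
$S(z_i,y_i)$. Auxiliary variables of the definitions depend on everything. For
$z_i\in\{\beta,\beta'\}$ the constraint forces $y_i=z_i$, so truth of the new
formula implies truth of the DQBF. Conversely, every $z_i$ admits some $y_i$,
and the Boolean Skolem functions can be evaluated on these values. So the
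problem is \cc{NEXP}-hard.\qed
\end{proof}

On three elements, a two-element subset that is not invariant generates the
domain. So one of the two cases always applies.

\begin{corollary}
For every structure $\mathfrak A$ with equality, constants and at most three
elements, $\HCSP(\mathfrak A)$ is in \cc{EXP} or \cc{NEXP}-complete.
\end{corollary}

\section{Conclusion}

For Skolem functions with Boolean arguments, and with the constants $0$ and $1$
available, no finite set of constraint types has a complexity strictly between
\cc{EXP} and \cc{NEXP}-complete. The border differs from the one between
\cc{P} and \cc{NP}-complete CSPs. Hard constraints alone are not enough,
because the universal variables must also be able to tighten them from both
sides.

The classification says nothing about the finer structure inside \cc{EXP}.
Proposition~\ref{prop:linear} shows that, unless $\cc{coNP}=\cc{PSPACE}$, this
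structure differs from the one for linear prefixes. The proof of the dichotomy
also depends on the cube having only two directions, as seen in Step~4 of
Lemma~\ref{lem:elim}, and it does not cover arbitrary ranges of the universal
variables.

Does the dichotomy hold for $\HCSP(\mathfrak A)$ over every finite structure?
Does it hold when the constants $0$ and $1$ are not available as controls?
Which templates have $\DQBF(\Gamma)\in\cc{PSPACE}$? How high in the exponential
hierarchy can $\DQBF_k(\Gamma)$ be if there is no two-sided selector?

\end{document}
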